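\documentclass[12pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\defeq}{\coloneqq}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dom}{dom}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Stability of entropic Brenier maps,\\ uniformly in the regularization}
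\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Entropic Brenier maps depend on the target measure in a Lipschitz way, and are therefore regarded as more stable than Brenier maps. We ask whether regularization can also make stability worse. For every log-concave, tilt-stable source, we prove that entropic Brenier potentials are Lipschitz in the $2$-Wasserstein distance, with a constant that depends neither on the regularization parameter $\eps$ nor on the targets. Our inequality also controls the entropic couplings. In this form it characterizes tilt-stability among log-concave measures, and we find its best constant up to a universal factor. It follows that, in dimension at least two, the modulus of continuity of the entropic Brenier map over bounded targets is of order $\min\{\delta/\eps,\delta^{1/3}\}$, so regularization does no harm in the worst case. For a given pair of targets, however, it can multiply the distance between the maps by a factor of order $1/\eps$, even for a Gaussian source. As an application, we extend the sharp stability inequality for \emph{unregularized} Brenier potentials to all log-concave, tilt-stable sources.
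\end{abstract}

\section{Introduction}

Fix a source measure $\rho$ on $\R^d$ with a density. Quadratic optimal transport assigns to each target $\mu$ a convex function $\phi_0^\mu$, the \emph{Brenier potential}, whose gradient $T_0^\mu$ pushes $\rho$ forward to $\mu$ \citep{Bre91}. Entropic regularization with parameter $\eps>0$ replaces them by a smooth convex function $\phi_\eps^\mu$ and its gradient $T_\eps^\mu$, the \emph{entropic Brenier map}. A stability bound measures how far these objects move when $\mu$ moves in the $2$-Wasserstein distance $W_2$.

For $\eps>0$, \citet{DNP} proved that
\begin{equation}\label{eq:dnp_intro}
\|T_\eps^\mu-T_\eps^\nu\|_{L^2(\rho)}\le \bigl(1+2R^2/\eps\bigr)W_2(\mu,\nu)
\end{equation}
for all measures supported in the ball $B(0;R)$, improving an exponential constant of \citet{CCL}. Their proof rests on \emph{tilt-stability}, the property that all exponential tilts of a measure have uniformly bounded covariance. An example with a two-point source shows that the factor $1/\eps$ is needed.

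For $\eps=0$, sharp bounds have been found only recently. \citet{OAI} treated the uniform measure on a convex body. \citet{LM} showed that
\begin{equation}\label{eq:lm}
\Var_\rho(\phi_0^\mu-\phi_0^\nu)\le C\,W_2^2(\mu,\nu)\,,
\end{equation}
with $C=1/\kappa$ if $\rho$ is $\kappa$-strongly log-concave, and with $C=4R^2$ if $\rho$ is log-concave and supported in a ball of radius $R$. They also showed that \eqref{eq:lm} fails for some log-concave measures. For bounded targets, \eqref{eq:lm} implies that $\mu\mapsto T_0^\mu$ is H\"older continuous with exponent $1/3$, which is optimal when $d\ge2$.

A Lipschitz bound is stronger than a H\"older bound, so these results suggest that regularization improves stability. They do not prove it. For instance, when $\eps$ is of order $W_2(\mu,\nu)$, the unregularized maps are known to be close, whereas \eqref{eq:dnp_intro} says nothing about the entropic maps. This leads to the question that we study:
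\begin{center}
\emph{Can entropic regularization make optimal transport less stable?}
\end{center}
We consider log-concave sources. The answer depends on whether one compares worst cases or individual pairs of targets, and on whether the source itself is tilt-stable.

\subsection*{Contributions}

Write $\rho=e^{-V}$ with $V$ convex, and let $\Lambda(\rho)$ be the length of the longest segment on which $V$ is nearly affine:
\begin{equation}\label{eq:Lambda}
\begin{gathered}
\Lambda(\rho)\defeq\sup\{\|a-b\| : a,b\in\dom V,\ \Delta(a,b)\le1\}\,,\\
\Delta(a,b)\defeq V(a)+V(b)-2V\bigl(\tfrac{a+b}2\bigr)\,.
\end{gathered}
\end{equation}
Our main result, Theorem~\ref{thm:main}, states that for every $\eps>0$
\begin{equation}\label{eq:main_intro}
\Var_\rho(\phi_\eps^\mu-\phi_\eps^\nu)+\eps^2 I_\eps\le 20\,\Lambda(\rho)^2\,W_2^2(\mu,\nu)\,.
\end{equation}
Here $I_\eps\ge0$ is the symmetrized relative entropy between the two entropic couplings that appears in the proof of \eqref{eq:dnp_intro}. For every log-concave $\rho$, the constant in \eqref{eq:main_intro} is optimal up to a universal factor, and it is finite exactly when $\rho$ is tilt-stable. If $\rho$ is $\kappa$-strongly log-concave, it can be replaced by $1/\kappa$. Thus the sharp constant in \eqref{eq:lm} survives regularization, and also pays for the entropy term. The proof uses the Brascamp--Lieb inequality and needs no regularity theory.

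Next, we determine the modulus of continuity of the maps in both parameters. For every log-concave, tilt-stable source in dimension $d\ge2$, for targets in the unit ball, and for $\eps,\delta\le1$,
\[
\sup_{W_2(\mu,\nu)\le\delta}\|T_\eps^\mu-T_\eps^\nu\|_{L^2(\rho)}\asymp\min\{\delta/\eps,\ \delta^{1/3}\}\,;
\]
see Corollary~\ref{cor:modulus}. In the worst case, then, regularization costs at most a constant factor, and it helps only when $\delta\ll\eps^{3/2}$.

There are nevertheless two ways in which regularization does harm. For the standard Gaussian source in dimension $d\ge2$ and targets in the unit ball, Theorem~\ref{thm:pair} shows that
\[
\sup_{\mu\ne\nu}\frac{\|T_\eps^\mu-T_\eps^\nu\|_{L^2(\rho)}}{\|T_0^\mu-T_0^\nu\|_{L^2(\rho)}}\asymp\frac1\eps\,.
\]
Without tilt-stability even the worst case can deteriorate. For the exponential distribution on the line, $\mu\mapsto T_0^\mu$ is an isometry, but $\mu\mapsto T_\eps^\mu$ is not Lipschitz for any $\eps>0$ (Proposition~\ref{prop:exp}).

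As an application, we let $\eps\to0$ and obtain \eqref{eq:lm} for all log-concave, tilt-stable sources. This class contains both classes treated by \citet{LM}, as well as measures such as $e^{-\|x\|^4}$ that belong to neither. For sources of the form $\rho\otimes\rho$, the condition is also necessary. See Section~\ref{sec:app}.

\section{Background on optimal transport}

\subsection{Optimal transport from a log-concave source}

Throughout, $\rho=e^{-V}$ is a probability density on $\R^d$ with $V:\R^d\to\R\cup\{+\infty\}$ convex and lower semicontinuous. It is \emph{$\kappa$-strongly log-concave} if $V-\frac\kappa2\|\cdot\|^2$ is convex. We use three standard facts about log-concave densities: they satisfy $\rho(x)\le Ce^{-c\|x\|}$ for some $C,c>0$, they satisfy a Poincar\'e inequality, and
\[
B(\rho)\defeq\sup_{z\ne0}\frac{\|\rho(\cdot+z)-\rho\|_{L^1}}{\|z\|}<\infty\,.
\]
Following \citet{DNP}, we call $\rho$ \emph{tilt-stable} with constant $C_{\mathsf T}$ if, for every $h\in\R^d$, the measure $e^{\ip hx}\rho$ is finite and has covariance at most $C_{\mathsf T}I$ after normalization.

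Since $\dom V$ is convex, the Brenier potential $\phi_0^\mu$ is unique up to an additive constant. If $W_2(\mu_k,\mu)\to0$, then $T_0^{\mu_k}\to T_0^\mu$ in $L^2(\rho)$. We always have $W_2(\mu,\nu)\le\|T_0^\mu-T_0^\nu\|_{L^2(\rho)}$, with equality when $d=1$.

\subsection{Entropic optimal transport}

Let $\mu$ be compactly supported and let $\eps>0$. The entropic Brenier potentials are the solutions of
\begin{equation}\label{eq:schr}
\begin{split}
\phi_\eps^\mu(x)&=\eps\log\int e^{(\ip xy-\psi_\eps^\mu(y))/\eps}\dd\mu(y)\,,\\
\psi_\eps^\mu(y)&=\eps\log\int e^{(\ip xy-\phi_\eps^\mu(x))/\eps}\dd\rho(x)\,.
\end{split}
\end{equation}
They exist and are unique up to opposite additive constants \citep[see][]{Nutz}. The optimal entropic coupling has density
$\gamma_\eps^\mu(x,y)=e^{(\ip xy-\phi_\eps^\mu(x)-\psi_\eps^\mu(y))/\eps}$
with respect to $\rho\otimes\mu$. Its conditional means are the forward and backward entropic Brenier maps $T_\eps^\mu=\nabla\phi_\eps^\mu$ and $S_\eps^\mu=\nabla\psi_\eps^\mu$. If $\mu$ is supported in $B(0;R)$, then $\phi_\eps^\mu$ is $R$-Lipschitz. Dilating $\mu$ and multiplying $\eps$ by the same factor multiplies $\phi_\eps^\mu$ by that factor.

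Let $H_{\max}(\phi_\eps^\nu)\defeq\eps\sup_x\|\nabla^2\phi_\eps^\nu(x)\|_{\rm op}$, and define $H_{\max}(\psi_\eps^\nu)$ in the same way. These are the largest conditional covariances of the coupling, and they are set to $+\infty$ if the potential is not finite everywhere. Theorem~3.1 of \citet{DNP} states that
\begin{equation}\label{eq:dnp}
\|T_\eps^\mu-T_\eps^\nu\|_{L^2(\rho)}\le\Bigl(1+\frac{2\sqrt{H_{\max}(\phi_\eps^\nu)H_{\max}(\psi_\eps^\nu)}}{\eps}\Bigr)W_2(\mu,\nu)\,.
\end{equation}
As in their proof, we compare two entropic couplings through a coupling $\tau$ of $\mu$ and $\nu$, by setting
\[
I_\eps(\tau)\defeq\iiint\bigl(\gamma_\eps^\mu(x,y)-\gamma_\eps^\nu(x,z)\bigr)\log\frac{\gamma_\eps^\mu(x,y)}{\gamma_\eps^\nu(x,z)}\dd\tau(y,z)\dd\rho(x)\,.
\]
When the logarithm is expanded, the potentials cancel, which leaves
\begin{equation}\label{eq:I}
\eps I_\eps(\tau)=\iint\ip{S_\eps^\mu(y)-S_\eps^\nu(z)}{y-z}\dd\tau(y,z)\,;
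\end{equation}
see \citet[Section 3.1]{DNP}.

\subsubsection*{Related work}

\paragraph{Positive regularization.}
Besides the works already cited, \citet{CCGT} derive stability of entropic couplings from semiconcavity of the potentials. \citet{KW} compare entropic maps with a Brenier map whose potential is smooth and strongly convex. We assume no regularity of the targets or of the potentials. The Pr\'ekopa--Leindler and Brascamp--Lieb inequalities have been applied to entropic transport by \citet{FGP}, \citet{Del}, and \citet{CP}, among others. \citet{KLM} use such arguments to get concavity estimates that persist as $\eps\to0$. That route gives the exponent $1/2$ for potentials, with respect to $W_1$, whereas \eqref{eq:main_intro} gives the exponent $1$ with respect to $W_2$.

\paragraph{No regularization.}
\citet{DM} obtained the exponent $1/6$ for maps, and introduced the interpolation inequality that we use to pass from potentials to maps. The proof of \citet{OAI} relies on concavity in the semi-discrete problem, and that of \citet{LM} on a Bochner formula for the linearized Monge--Amp\`ere operator. We follow both in differentiating along a curve of targets, and Lemma~\ref{lem:deficit} is an entropic counterpart of their key estimates. \citet{WW} prove the exponent $1/3$ for Brenier maps from any log-concave source, by way of a weighted version of \eqref{eq:lm}; see also \citet{Ruan}.

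\subsection{A variance inequality for conditional entropic couplings}\label{sec:softmax}

A \emph{softmax kernel} is a finite family of functions
\[
p_j(x)=\frac{e^{\ip{a_j}x+b_j}}{\sum_k e^{\ip{a_k}x+b_k}}\,,\qquad a_j\in\R^d,\ b_j\in\R\,.
\]
Given such a kernel, draw $X\sim\rho$ and then a label $J$ with probabilities $p_j(X)$. Put $m_j\defeq\int p_j\dd\rho$. By \eqref{eq:schr}, the law of $(X,\eps a_J)$ is the optimal entropic coupling between $\rho$ and $\sum_jm_j\delta_{\eps a_j}$, and every finitely supported target arises in this way. We write $\rho_j\defeq p_j\rho/m_j$ for the law of $X$ given $J=j$, and $\E_j$, $\Var_j$, $\Cov_j$ for moments under $\rho_j$.

For a real vector $u=(u_j)$, set
\begin{equation}\label{eq:L}
w(x)\defeq\sum_jp_j(x)u_j\,,\qquad(\sL u)_j\defeq u_j-\E_jw\,.
\end{equation}
The operator $\sL$ is self-adjoint on $L^2(m)$, and $\E[u_J(\sL u)_J]=\E\Var(u_J|X)$. Since every $p_j$ is positive, the kernel of $\sL$ consists of the constants, and $\sL$ is invertible on vectors of mean zero.

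The Brascamp--Lieb inequality \citep[Theorem 4.1]{BL} states that, under a probability density $e^{-U}$ with $U\in C^2(\R^d)$ and $\nabla^2U\succ0$, every square-integrable $C^1$ function $G$ satisfies $\Var G\le\E\ip{\nabla G}{(\nabla^2U)^{-1}\nabla G}$. We apply it to each $\rho_j$. The useful feature of the next lemma is that the average of the error terms $D_j$ can be computed exactly.

\begin{lemma}\label{lem:deficit}
Suppose that $V\in C^2(\R^d)$ and $\nabla^2V\succ0$. Given $u$, let $\sigma^2(x)\defeq\Var(u_J|X=x)$ and $D_j\defeq\E_j\sigma^2-\Var_jw$. Then
\begin{equation}\label{eq:sumD}
\E D_J=\E(\sL u)_J^2\,.
\end{equation}
Moreover, let $G\in C^1\cap L^2(\rho_j)$ and $N_j(G)\defeq\E_j\ip{\nabla G}{(\nabla^2V)^{-1}\nabla G}$. Then
\begin{equation}\label{eq:BLj}
2\Cov_j(w,G)+\Var_jG\le D_j+N_j(G)\,.
\end{equation}
In particular $D_j\ge0$, and $\Cov_j(w,G)^2\le D_jN_j(G)$ when $N_j(G)$ is finite.
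\end{lemma}

\begin{proof}
Conditioning first on $X$ and then on $J$ gives
\[
\E\sigma^2(X)=\E(u_J-w(X))^2=\E(\sL u)_J^2+\E\Var_Jw\,,
\]
which is \eqref{eq:sumD}. The potential $V-\log p_j$ of $\rho_j$ has Hessian $\nabla^2V+\Sigma$, where $\Sigma(x)=\Cov(a_J|X=x)$. Also $\nabla w(x)=\Cov(u_J,a_J|X=x)$. For every $z\in\R^d$, the inequality $\Var(u_J-\ip z{a_J}|X=x)\ge0$ reads $2\ip{\nabla w}z-\ip z{\Sigma z}\le\sigma^2$. Hence
\[
2\ip{\nabla(w+G)}z-\ip z{(\nabla^2V+\Sigma)z}\le\sigma^2+\ip{\nabla G}{(\nabla^2V)^{-1}\nabla G}\,.
\]
The supremum of the left side over $z$ is the integrand in the Brascamp--Lieb inequality for $w+G$. Therefore $\Var_j(w+G)\le\E_j\sigma^2+N_j(G)$, which is \eqref{eq:BLj}. For the last claim, replace $G$ by $tG$, discard the variance, and optimize over $t\in\R$.
\end{proof}

\section{Main results}

Let $C_*(\rho)\in[0,\infty]$ be the smallest constant $C$ such that
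\begin{equation}\label{eq:main}
\Var_\rho(\phi_\eps^\mu-\phi_\eps^\nu)+\eps^2I_\eps(\tau)\le C\,W_2^2(\mu,\nu)
\end{equation}
for all compactly supported $\mu,\nu$ and every optimal coupling $\tau$ between them. Dilating the targets shows that $C_*(\rho)$ is the same for all $\eps>0$.

\begin{theorem}[Stability uniformly in the regularization]\label{thm:main}
Let $\rho$ be log-concave.
\begin{enumerate}
\item[(i)] We have $\frac1{36}\Lambda(\rho)^2\le C_*(\rho)\le20\,\Lambda(\rho)^2$.
\item[(ii)] The constant $C_*(\rho)$ is finite if and only if $\rho$ is tilt-stable.
\item[(iii)] If $\rho$ is $\kappa$-strongly log-concave, then $C_*(\rho)\le1/\kappa$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:Hmax}
Translating the target by $v$ adds $\ip vx$ to the potential, so (iii) is an equality for $\rho=N(0,\kappa^{-1}I)$. Propositions~\ref{prop:step3} and~\ref{prop:step4} below also give
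\[
\tfrac1{36}\Lambda(\rho)^2\le\sup_\nu H_{\max}(\psi_\eps^\nu)\le2\Lambda(\rho)^2\,.
\]
Thus $C_*(\rho)$ is comparable to the worst value of the backward quantity in \eqref{eq:dnp}. The lower bound in (i) uses both terms on the left of \eqref{eq:main}; for a converse involving the potentials alone, see Section~\ref{sec:app}.
\end{remark}

Theorem~\ref{thm:main} yields the following bounds for maps, proved in Appendix~\ref{app:modulus}. For $\eps\ge0$, let $\omega_\eps(\delta)$ be the supremum of $\|T_\eps^\mu-T_\eps^\nu\|_{L^2(\rho)}$ over targets in the closed unit ball with $W_2(\mu,\nu)\le\delta$. We read $1/0$ as $+\infty$.

\begin{corollary}[The modulus of continuity]\label{cor:modulus}
Let $\rho$ be log-concave and tilt-stable, and write $\Lambda=\Lambda(\rho)$, $B=B(\rho)$. For all $\eps\ge0$ and all $\mu,\nu$ supported in $B(0;R)$,
\[
\|T_\eps^\mu-T_\eps^\nu\|_{L^2(\rho)}\le\min\Bigl\{\Bigl(1+\frac{3R\Lambda}\eps\Bigr)W_2(\mu,\nu),\ 9\sqrt d\,\bigl(B\Lambda R^2\,W_2(\mu,\nu)\bigr)^{1/3}\Bigr\}\,.
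\]
If $d\ge2$, there are $c,C>0$ depending only on $\rho$ such that, for $0\le\eps\le1$ and $0<\delta\le1$,
\[
c\min\{\delta/\eps,\delta^{1/3}\}\le\omega_\eps(\delta)\le C\min\{\delta/\eps,\delta^{1/3}\}\,.
\]
In particular, $\omega_\eps(\delta)\le(C/c)\,\omega_0(\delta)$.
\end{corollary}

The last inequality compares two suprema. The corresponding inequality for a single pair of targets is false, by the largest factor that \eqref{eq:dnp} allows.

\begin{theorem}[Regularization can separate close maps]\label{thm:pair}
Let $\rho$ be the standard Gaussian measure on $\R^d$, $d\ge2$. There is a universal $c>0$ such that, for $0<\eps\le1$,
\[
\frac c\eps\le\sup_{\mu\ne\nu}\frac{\|T_\eps^\mu-T_\eps^\nu\|_{L^2(\rho)}}{\|T_0^\mu-T_0^\nu\|_{L^2(\rho)}}\le1+\frac2\eps\,,
\]
where the supremum is over targets in the unit ball. Four atoms suffice for the lower bound.
\end{theorem}

Finally, tilt-stability cannot be dropped, even if one discards the entropy term. Let $\rho=e^{-x}\mathbf 1_{x\ge0}$. Then $\|T_0^\mu-T_0^\nu\|_{L^2(\rho)}=W_2(\mu,\nu)$, and the Poincar\'e inequality gives \eqref{eq:lm} with $C=4$. Regularization destroys both Lipschitz bounds.

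\begin{prop}[Exponential source]\label{prop:exp}
Let $\rho=e^{-x}\mathbf 1_{x\ge0}$ and $\eps>0$. The ratios
\[
\frac{\Var_\rho(\phi_\eps^\mu-\phi_\eps^\nu)}{W_2^2(\mu,\nu)}\qquad\text{and}\qquad\frac{\|T_\eps^\mu-T_\eps^\nu\|^2_{L^2(\rho)}}{W_2^2(\mu,\nu)}
\]
are both unbounded over pairs of two-point measures in $[0,2\eps]$.
\end{prop}

These two results are proved in Appendix~\ref{app:examples}.

\subsection{Proof of Theorem~\ref{thm:main}}

The proof has four steps. The first reduces \eqref{eq:main} to a statement about affine functions. Fix a softmax kernel. Given $\ell_j(x)=\ip{v_j}x-g_j$, put
\[
f\defeq\sum_jp_j\ell_j\,,\qquad r_j\defeq\ell_j-f\,.
\]
We call the family $(\ell_j)$ \emph{balanced} if $\E_jr_j=0$ for all $j$. For given slopes $v_j$, this is a linear system for $g$ with matrix $\sL$ and a right side of mean zero, so it determines $g$ up to a constant. For a balanced family, $r_J(X)$ is orthogonal to all functions of $X$ and to all functions of $J$. In particular,
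\begin{equation}\label{eq:pyth}
\Var(\ell_J(X))=\Var_\rho f+\E\,r_J(X)^2\,.
\end{equation}

\begin{prop}\label{prop:step1}
Let $\mu_t=\sum_jm_j\delta_{y_j+tv_j}$ be a curve of finitely supported probability measures, and let $\tau_t=\sum_jm_j\delta_{(y_j,y_j+tv_j)}$. Let $Q(t)$ be the variance \eqref{eq:pyth} of the balanced family with slopes $v_j$, for the softmax kernel of $\mu_t$. Then
\[
\mathcal D(t)\defeq\Var_\rho(\phi_\eps^{\mu_t}-\phi_\eps^{\mu_0})+\eps^2I_\eps(\tau_t)
\]
satisfies $\mathcal D(1)\le\int_0^1Q(t)\dd t$ and $\lim_{t\to0}\mathcal D(t)/t^2=Q(0)$. Moreover, at $t=0$ and in $L^2(\rho)$,
\begin{equation}\label{eq:dT}
\partial_t\phi_\eps^{\mu_t}=f+\mathrm{const}\,,\qquad\partial_tT_\eps^{\mu_t}=\nabla f=\sum_jp_jv_j+\frac1\eps\sum_jp_jr_jy_j\,.
\end{equation}
\end{prop}

\begin{proof}
Let $\psi_j(t)=\psi_\eps^{\mu_t}(y_j+tv_j)$, normalized by $\sum_jm_j\psi_j(t)=0$. The kernel at time $t$ is
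\[
p_j(x)=m_j\exp\bigl((\ip x{y_j+tv_j}-\psi_j(t)-\phi_\eps^{\mu_t}(x))/\eps\bigr)\,,
\]
where $\phi_\eps^{\mu_t}$ is determined by $\sum_jp_j=1$. The vector $\psi(t)$ is the unique normalized solution of the equations $m_j^{-1}\int p_j\dd\rho=1$, whose Jacobian in $\psi$ is $-\sL/\eps$. By the implicit function theorem, $\psi$ is smooth in $t$. All derivatives below grow at most polynomially in $x$, which justifies differentiating under integrals.

Set $\ell_j(x)=\ip{v_j}x-\psi_j'(t)$. Then $\partial_t\phi_\eps^{\mu_t}=f$ and $\partial_tp_j=p_jr_j/\eps$, which gives \eqref{eq:dT}. Since the masses $m_j$ are constant, the family is balanced. By orthogonality,
\[
\frac{\mathrm d}{\mathrm dt}\E\ip{v_J}X=\frac1\eps\E\bigl[r_J(X)\ip{v_J}X\bigr]=\frac1\eps\E\,r_J(X)^2\,.
\]
By \eqref{eq:I}, $\eps I_\eps(\tau_t)$ is $t$ times the increment of $\E\ip{v_J}X$ between times $0$ and $t$. Therefore
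\[
\mathcal D(t)=\Var_\rho\Bigl(\int_0^tf\dd s\Bigr)+t\int_0^t\E\,r_J(X)^2\dd s\,,
\]
with the integrands evaluated at time $s$. The claims follow from \eqref{eq:pyth}, Jensen's inequality, and continuity in $s$.
\end{proof}

The second step bounds the variance of a balanced family. The kernel is arbitrary, which is why $\eps$ disappears from the estimate.

\begin{prop}\label{prop:step2}
Let $(\ell_j)$ be a balanced family for a softmax kernel.
\begin{enumerate}
\item[(a)] If $V$ is $\kappa$-strongly convex, then $\Var(\ell_J(X))\le\kappa^{-1}\E\|v_J\|^2$.
\item[(b)] If $V$ is convex and $V\le W\le V+\frac16$ for a $\kappa$-strongly convex function $W$, then $\Var(\ell_J(X))\le13\,\kappa^{-1}\E\|v_J\|^2$.
\end{enumerate}
\end{prop}

\begin{proof}
We may assume that $V$ and $W$ are finite and smooth. Indeed, convolving $e^{-V}$ and $e^{-W}$ with $N(0,sI)$ preserves the hypotheses, with $\kappa/(1+s\kappa)$ in place of $\kappa$. If the kernel and the slopes are kept fixed, the coefficients of the linear system for $g$ converge as $s\to0$, and so do both sides of the desired inequality.

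Subtract a common constant from the $\ell_j$ so that $\E\ell_J(X)=0$, and put $k_j\defeq\E_j\ell_j$. Then
\begin{equation}\label{eq:total}
\Var(\ell_J(X))=\E k_J^2+\E\Var_J\ell_J\,.
\end{equation}
As $k$ has mean zero, we can choose $u$ with $\sL u=k$. Let $w$ be as in \eqref{eq:L}. The variable $u_J-w(X)$ is orthogonal to $f(X)$, since its conditional mean given $X$ vanishes. It is orthogonal to $r_J(X)$, since the family is balanced. Hence it is orthogonal to $\ell_J(X)$. Conditioning on $J$, this says that
\begin{equation}\label{eq:key}
\E k_J^2=\E\Cov_J(w,\ell_J)\,.
\end{equation}

\emph{(a)} Apply \eqref{eq:BLj} with $G=\ell_j$ and average over $j$. By \eqref{eq:key} and \eqref{eq:sumD},
\[
2\E k_J^2+\E\Var_J\ell_J\le\E k_J^2+\kappa^{-1}\E\|v_J\|^2\,.
\]
In view of \eqref{eq:total}, this is the claim.

\emph{(b)} We apply Lemma~\ref{lem:deficit} to a modified source. The function $F(s)=-\frac16\log(2-6s)$ satisfies $\frac12\le F'\le1$ and $F''=6(F')^2$ on $[0,\frac16]$. Let $\eta\defeq F(W-V)$ and $\tilde V\defeq V+\eta$. Then
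\[
\nabla^2\tilde V=(1-F')\nabla^2V+F'\nabla^2W+6\nabla\eta\nabla\eta^\top\succeq\tfrac\kappa2I+6\nabla\eta\nabla\eta^\top\,.
\]
Using $\ip\xi{M^{-1}\xi}=\sup_z(2\ip\xi z-\ip z{Mz})$, we deduce that for all $v\in\R^d$ and $t\in\R$,
\begin{equation}\label{eq:inverse}
\bigl\langle v+t\nabla\eta,(\nabla^2\tilde V)^{-1}(v+t\nabla\eta)\bigr\rangle\le\frac{2\|v\|^2}\kappa+\frac{t^2}6\,.
\end{equation}
Let $\tilde\rho\propto e^{-\tilde V}$. We keep the kernel and the vector $u$, hence also $w$, and mark with a tilde all quantities computed from $\tilde\rho$. The oscillation of $\eta$ is at most $\frac16\log2<\log b$, where $b\defeq9/8$. So the ratios $m_j/\tilde m_j$ and $q_j\defeq\mathrm d\rho_j/\mathrm d\tilde\rho_j$ lie in $[1/b,b]$. Also $\nabla q_j=q_j\nabla\eta$.

We first bound the terms $\tilde D_j$. By \eqref{eq:inverse}, $\tilde N_j(q_j)\le\tilde\E_jq_j^2/6\le b/6<(7/16)^2$. Lemma~\ref{lem:deficit} then gives
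\[
|(\tilde\sL u)_j-k_j|=|\E_jw-\tilde\E_jw|=|\widetilde{\Cov}_j(w,q_j)|\le\tfrac7{16}\tilde D_j^{1/2}\,.
\]
By \eqref{eq:sumD} and the triangle inequality,
$(\tilde\E\tilde D_J)^{1/2}\le(\tilde\E k_J^2)^{1/2}+\frac7{16}(\tilde\E\tilde D_J)^{1/2}$.
Rearranging and changing the weights from $\tilde m$ to $m$ on both sides, we get
\begin{equation}\label{eq:absorb}
\E\tilde D_J\le(16b/9)^2\,\E k_J^2=4\,\E k_J^2\,.
\end{equation}

Next, the Brascamp--Lieb inequality for $\tilde\rho_j$ gives
\begin{equation}\label{eq:within}
\Var_j\ell_j\le b\,\widetilde{\Var}_j\ell_j\le2b\|v_j\|^2/\kappa\,.
\end{equation}
Let $G_j\defeq q_j(\ell_j-k_j)$. Then $\tilde\E_jG_j=0$ and $\widetilde{\Cov}_j(w,G_j)=\Cov_j(w,\ell_j)$. Since $\nabla G_j=q_j(v_j+(\ell_j-k_j)\nabla\eta)$, inequalities \eqref{eq:inverse} and \eqref{eq:within} yield
\[
\tilde N_j(G_j)\le b\Bigl(\frac{2\|v_j\|^2}\kappa+\frac{\Var_j\ell_j}6\Bigr)\le\frac{171}{64}\frac{\|v_j\|^2}\kappa\,.
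\]
We now combine \eqref{eq:key}, Lemma~\ref{lem:deficit}, the Cauchy--Schwarz inequality, and \eqref{eq:absorb}:
\[
(\E k_J^2)^2\le\E\tilde D_J\cdot\E\tilde N_J(G_J)\le\frac{171}{16\kappa}\,\E k_J^2\cdot\E\|v_J\|^2\,.
\]
By \eqref{eq:total} and \eqref{eq:within}, the claim follows with the constant $\frac{171}{16}+\frac94<13$.
\end{proof}

The third step produces the function $W$ from a bound on $\Lambda(\rho)$. We use a convex envelope, as in the theorem of \citet{HU} on approximately convex functions. The error in that theorem depends on the dimension. Here it does not, because $V$ is itself convex.

\begin{prop}\label{prop:step3}
For every $L>\Lambda(\rho)$ there is a $\frac2{3L^2}$-strongly convex function $W$ with $V\le W\le V+\frac16$. Consequently, if $\Lambda(\rho)<\infty$ and $U:\R^d\to\R$ is convex, then $e^{-U}\rho$ has finite mass, and its normalization has covariance at most $2\Lambda(\rho)^2I$.
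\end{prop}

\begin{proof}
Let $a,b\in\dom V$ and $n=\lfloor\|a-b\|/L\rfloor$. If $n\ge1$, take equally spaced points $x_{-n}=a,\dots,x_n=b$. Then $\|x_{i+1}-x_{i-1}\|\ge L$, so
\[
\Delta(a,b)=\sum_{|i|<n}(n-|i|)\,\Delta(x_{i-1},x_{i+1})\ge n^2\,.
\]
Since $\Delta\ge0$ and $\lfloor s\rfloor^2\ge(s^2-1)/3$ for $s\ge0$, in all cases $\Delta(a,b)\ge\frac13(\|a-b\|^2/L^2-1)$.

Let $\xi$ be a finitely supported random variable in $\dom V$, and let $\xi'$ be an independent copy. Jensen's inequality gives $V(\E\xi)\le\E V(\frac{\xi+\xi'}2)$, whence
\[
\E V(\xi)-V(\E\xi)\ge\tfrac12\E\Delta(\xi,\xi')\ge\frac{\E\|\xi\|^2-\|\E\xi\|^2}{3L^2}-\frac16\,.
\]
Thus $V_1\defeq V-\|\cdot\|^2/(3L^2)$ and its convex envelope $V_2(x)\defeq\inf\{\E V_1(\xi):\E\xi=x\}$ satisfy $V_1-\frac16\le V_2\le V_1$. Take $W=V_2+\|\cdot\|^2/(3L^2)+\frac16$.

For the last claim, the normalization of $e^{-U-V}$ is at most $e^{1/6}$ times the normalization of $e^{-U-W}$, whose covariance is at most $\frac32L^2I$. Since $\frac32e^{1/6}<2$, it remains to let $L\downarrow\Lambda(\rho)$.
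\end{proof}

The last step gives the converse bounds. It uses the following observation. Suppose that a function $U$ is continuous near a segment of length $s$ and direction $e$, and has oscillation less than $\log3$ on it. The same oscillation bound holds on a sufficiently thin box $K$ that has the segment as its axis. The probability measure proportional to $e^{-U}\mathbf 1_K$ then dominates one third of the uniform measure on $K$, so under this measure
\begin{equation}\label{eq:box}
\Var\ip eX\ge s^2/36\,.
\end{equation}

\begin{prop}\label{prop:step4}
Let $0<s<\Lambda(\rho)$.
\begin{enumerate}
\item[(a)] There are $a,b$ in the interior of $\dom V$ with $\|a-b\|>s$ and $\Delta(a,b)<\log3$.
\item[(b)] There are a softmax kernel with distinct slopes and a unit vector $e$ such that $\Var_0\ip eX\ge s^2/36$.
\item[(c)] If $\rho$ is tilt-stable with constant $C_{\mathsf T}$, then $s\le6(d+1)\sqrt{C_{\mathsf T}}$.
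\end{enumerate}
\end{prop}

\begin{proof}
\emph{(a)} Take a pair from the definition \eqref{eq:Lambda} and contract it slightly toward an interior point of $\dom V$. A lower semicontinuous convex function is continuous on every segment in its domain, so $\Delta$ changes arbitrarily little, and $1<\log3$.

\emph{(b)} Let $A$ be an affine function that agrees with $V$ at $a$ and $b$. By convexity, $-\Delta(a,b)\le V-A\le0$ on $[a,b]$. After a small perturbation of $A$, we may assume that $\nabla A\ne0$ and that $V-A$ still has oscillation less than $\log3$ on $[a,b]$. Choose a box $K$ as in \eqref{eq:box} for $U=V-A$, and write $K=\{\max_{i\le2d}n_i\le0\}$ with $n_i$ affine. Consider the softmax kernel with exponents
\[
0\,,\qquad t-A\,,\qquad t-A+tn_i\quad(1\le i\le2d)\,,
\]
where the first exponent has label $0$. The slopes are distinct for large $t$. As $t\to\infty$,
\[
e^tp_0=\Bigl(e^{-t}+e^{-A}\bigl(1+\textstyle\sum_ie^{tn_i}\bigr)\Bigr)^{-1}\longrightarrow e^A\mathbf 1_K\quad\text{almost everywhere.}
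\]
These functions are at most $e^{A-t(\max_in_i)_+}$, which is bounded uniformly for large $t$. So the first two moments of $\rho_0$ converge to those of the normalization of $e^{A-V}\mathbf 1_K$. Now apply \eqref{eq:box} and $\|a-b\|>s$.

\emph{(c)} Tilt $\rho$ by a subgradient of $V$ at $\frac{a+b}2$. The resulting density $q$ is largest at $\frac{a+b}2$, and $q(a)q(b)=e^{-\Delta(a,b)}(\max q)^2$. Hence $q(a),q(b)\ge\frac13\max q$. Let $Z\sim q$, $t=1/(d+1)$, and $Z'=(1-t)Z+ta$. Log-concavity gives $q((1-t)z+ta)\ge3^{-t}q(z)$, so $Z'$ has density at most $(1-t)^{-d}3^tq\le9q$. For every unit vector $e$,
\[
t^2\ip e{a-\E Z}^2\le\E\ip e{Z'-\E Z}^2\le9C_{\mathsf T}\,.
\]
Thus $\|a-\E Z\|\le3(d+1)\sqrt{C_{\mathsf T}}$, and the same holds for $b$.
\end{proof}

We can now assemble the four steps.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We begin with the upper bounds. Let $C=20\Lambda(\rho)^2$ in (i), which we may assume finite, and $C=1/\kappa$ in (iii). Propositions~\ref{prop:step1}, \ref{prop:step2}, and~\ref{prop:step3} show that every finitely supported coupling $\tau$, optimal or not, with marginals $\mu$ and $\nu$ satisfies
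\begin{equation}\label{eq:anycoupling}
\Var_\rho(\phi_\eps^\mu-\phi_\eps^\nu)+\eps^2I_\eps(\tau)\le C\iint\|y-z\|^2\dd\tau(y,z)\,.
\end{equation}

Approximate a general compactly supported $\tau$ weakly by finitely supported couplings $\tau_k$, with marginals $\mu_k,\nu_k$ in a fixed ball $B(0;R)$. Normalize the $R$-Lipschitz functions $\phi_\eps^{\mu_k}$ to vanish at the origin. Along a subsequence they converge locally uniformly and in $L^2(\rho)$. Since $\rho$ has all exponential moments, the functions $\psi_\eps^{\mu_k}$ converge pointwise, by dominated convergence in \eqref{eq:schr}. They and their limit are convex and differentiable, so they converge locally uniformly together with their gradients. The limits solve \eqref{eq:schr} for $\mu$, and are therefore its potentials. The same applies to $\nu$. Using \eqref{eq:I}, we can pass to the limit in \eqref{eq:anycoupling}.

For the lower bound in (i), let $\mu_0$ be the target associated with the kernel of Proposition~\ref{prop:step4}(b). Take $v_0=e$ and $v_j=0$ for $j\ne0$. The atoms are distinct, so $\tau_t$ is optimal for small $t$, and $W_2^2(\mu_0,\mu_t)=m_0t^2$. By Proposition~\ref{prop:step1} and \eqref{eq:total},
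\[
C_*(\rho)\,m_0\ge\Var(\ell_J(X))\ge m_0\Var_0\ip eX\ge m_0s^2/36\,.
\]
Let $s\uparrow\Lambda(\rho)$.

Finally, Proposition~\ref{prop:step3} with $U$ linear shows that $\Lambda(\rho)<\infty$ implies tilt-stability, and Proposition~\ref{prop:step4}(c) gives the converse. So (ii) follows from (i).
\end{proof}

\section{Application: Stability of unregularized Brenier potentials}\label{sec:app}

Since the constant in Theorem~\ref{thm:main} does not involve $\eps$, we can remove the regularization without estimating the bias. Let $C_0(\rho)$ be the best constant in \eqref{eq:lm} over all targets with finite second moment. We first record a lower bound.

\begin{prop}\label{prop:C0lower}
Suppose that $V$ has oscillation less than $\log3$ on a segment of length $s$ in the interior of $\dom V$. Then $C_0(\rho)\ge s^2/36$.
\end{prop}

\begin{proof}
Take $K=\{\max_in_i\le0\}$ and $e$ as in \eqref{eq:box}, with $U=V$. Let $\mu$ be the target whose Brenier potential is $(\max_in_i)_+$. It has an atom at the origin, whose preimage is $K$. Move this atom to $te$ to obtain $\nu_t$, so that $W_2^2(\mu,\nu_t)\le t^2\rho(K)$. Let $K_t$ be the preimage of $te$ under $T_0^{\nu_t}$. Since $T_0^{\nu_t}\to T_0^\mu$ in $L^2(\rho)$, we have $\rho(K\setminus K_t)\to0$. On $K\cap K_t$, the difference of the two potentials is $t\ip ex$ plus a constant. Hence
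\[
C_0(\rho)\,\rho(K)\ge\inf_{c\in\R}\int_{K\cap K_t}(\ip ex-c)^2\dd\rho(x)\,.
\]
Let $t\to0$ and use \eqref{eq:box}.
\end{proof}

\begin{theorem}[Brenier potentials from tilt-stable sources]\label{thm:unreg}
For every log-concave $\rho$,
\[
C_0(\rho)\le20\,\Lambda(\rho)^2\qquad\text{and}\qquad\tfrac1{18}\Lambda(\rho)^2\le C_0(\rho\otimes\rho)\le40\,\Lambda(\rho)^2\,.
\]
In particular, $\rho\otimes\rho$ satisfies \eqref{eq:lm} if and only if $\rho$ is tilt-stable.
\end{theorem}

\begin{proof}
Let $\mu,\nu$ be compactly supported. By \citet{NW}, suitably normalized entropic potentials converge in $L^1(\rho)$ to optimal potentials along a sequence $\eps\to0$. Theorem~\ref{thm:main} and Fatou's lemma give \eqref{eq:lm} with $C=20\Lambda(\rho)^2$. General targets follow by approximation in $W_2$, because the maps then converge in $L^2(\rho)$ and $\rho$ satisfies a Poincar\'e inequality.

The function $\Delta$ of $\rho\otimes\rho$ is a sum of two nonnegative terms, one for each factor. Hence $\Lambda(\rho\otimes\rho)^2\le2\Lambda(\rho)^2$, which gives the second upper bound. For the lower bound, take $a,b$ from Proposition~\ref{prop:step4}(a). The segment from $(a,b)$ to $(b,a)$ has length $\sqrt2\|a-b\|$. On it, $V(x)+V(x')$ is convex and symmetric about the midpoint, so its oscillation is $\Delta(a,b)<\log3$. Apply Proposition~\ref{prop:C0lower}.
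\end{proof}

Together, Theorems~\ref{thm:main} and~\ref{thm:unreg} show that $C_*(\rho)$ and $C_0(\rho\otimes\rho)$ agree up to universal factors. Regularizing the problem thus costs as much as adding an independent copy of the source.

\begin{remark}
These bounds can identify the dependence on the dimension. Let $\rho\propto e^{-\|x\|_p^p}$ with $p\ge2$. Clarkson's inequality gives $\Delta(a,b)\ge2\|\frac{a-b}2\|_p^p$, so $\Lambda(\rho)\le2d^{1/2-1/p}$. On the segment with endpoints $\pm d^{-1/p}(1,\dots,1)$, the oscillation of $V$ is $1$. Therefore
\[
\tfrac19\,d^{1-2/p}\le C_0(\rho)\le80\,d^{1-2/p}\,.
\]
For $p>2$ this source is neither strongly log-concave nor compactly supported.
\end{remark}

\section{Conclusion}

For log-concave, tilt-stable sources, entropic potentials are Lipschitz in the target uniformly in $\eps$. In dimension at least two, entropic maps are then at least as stable as Brenier maps in the worst case, up to a constant. They need not be so for a given pair of targets, and without tilt-stability the Lipschitz property itself can be lost. Two questions remain open. We do not know whether the $1/3$-H\"older bound holds uniformly in $\eps$ for every log-concave source. Nor do we know whether the ratio in Theorem~\ref{thm:pair} stays bounded when the source is uniform on an interval.

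\appendix

\section{Proof of the modulus of continuity}\label{app:modulus}

The following interpolation inequality is a version of one due to \citet{DM}. We include a proof.

\begin{lemma}\label{lem:interp}
If $\phi,\bar\phi:\R^d\to\R$ are convex and $R$-Lipschitz, then $G=\phi-\bar\phi$ satisfies
\[
\|\nabla G\|_{L^2(\rho)}^2\le26\,d\,(R^2B(\rho))^{2/3}(\Var_\rho G)^{1/3}\,.
\]
\end{lemma}

\begin{proof}
Write $B=B(\rho)$, and fix a coordinate $i$ and $s>0$. Let $D\phi(x)=(\phi(x+se_i)-\phi(x))/s$. By convexity, almost everywhere,
\[
0\le D\phi-\partial_i\phi\le\partial_i\phi(\cdot+se_i)-\partial_i\phi\le2R\,.
\]
The third expression has integral at most $RBs$ against $\rho$. Hence $\int(D\phi-\partial_i\phi)^2\dd\rho\le2R^2Bs$, and likewise for $\bar\phi$. The function $\rho_s=\min\{\rho,\rho(\cdot+se_i)\}$ satisfies $\int(\rho-\rho_s)\le Bs/2$ and $\int(DG)^2\rho_s\le4s^{-2}\Var_\rho G$. Since $|\partial_iG|\le2R$,
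\[
\int(\partial_iG)^2\dd\rho\le2R^2Bs+3\bigl(4s^{-2}\Var_\rho G+4R^2Bs\bigr)\,.
\]
Take $s^3=\Var_\rho G/(R^2B)$, or let $s\to0$ if the variance vanishes, and sum over $i$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:modulus}]
The first upper bound is \eqref{eq:dnp}, with $H_{\max}(\phi_\eps^\nu)\le R^2$ and, by Proposition~\ref{prop:step3}, $H_{\max}(\psi_\eps^\nu)\le2\Lambda^2$. The second follows from Lemma~\ref{lem:interp} and Theorem~\ref{thm:main}, or Theorem~\ref{thm:unreg} if $\eps=0$, since $\sqrt{26}\cdot20^{1/6}<9$.

For the lower bound we use three atoms, as \citet{OAI} does for $\eps=0$. Implicit constants depend only on $\rho$. After translating $\rho$, we may assume that it is bounded below on $[-r,r]^d$ for some $0<r\le1$. Let $0<\eps\le1$ and $0<t\le1$, and put $M=\max\{\eps,t\}$. Let $\nu$ be the target of the softmax kernel with exponents $x_1/\eps$, $-x_1/\eps$, and $tx_2/\eps$. Its atoms are $\pm e_1$ and $te_2$. Obtain $\mu$ by moving the last atom to the origin.

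The third function of the kernel is at most $\min\{1,e^{(tx_2-|x_1|)/\eps}\}$, whose integral in $x_1$ is at most $2t|x_2|+2\eps$. Since $\rho$ has exponential tails, the third atom has mass $O(M)$. Thus $W_2(\mu,\nu)\le C_1t\sqrt M$ for some $C_1\ge1$.

Let $\bar x$ be $x$ with the sign of $x_2$ reversed. As $\mu$ lies on the first axis, $T_\eps^\mu(\bar x)=T_\eps^\mu(x)$. On the other hand, with $\alpha=x_1/\eps$ and $\beta=tx_2/\eps$,
\[
\ip{e_1}{T_\eps^\nu(\bar x)-T_\eps^\nu(x)}=\frac{2\sinh\alpha}{2\cosh\alpha+e^{-\beta}}\cdot\frac{2\sinh\beta}{2\cosh\alpha+e^\beta}\,.
\]
Consider the points of $[-r,r]^d$ with $0<x_1-\eps r/2<rM/4$ and $x_2>r/2$. They form a set of volume $\gtrsim M$, on which $r/2\le\alpha\le1+\beta$ and $\beta\ge rt/(2\eps)$. There the first factor is at least $\frac23\tanh(r/2)$, and the second is at least $(1-e^{-2\beta})/7\gtrsim t/M$. It follows that
\[
\|T_\eps^\mu-T_\eps^\nu\|_{L^2(\rho)}\gtrsim t/\sqrt M\,.
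\]
For $\eps=0$, the same two estimates hold with $\phi_0^\nu=\max\{|x_1|,tx_2\}$, since the displayed difference then equals $1$ on the same set.

Choose $t$ so that $C_1t\sqrt M=\delta$. Then $t/\sqrt M$ equals $\delta/(C_1\eps)$ if $t\le\eps$, and $(\delta/C_1)^{1/3}$ if $t\ge\eps$.
\end{proof}

\section{Proofs of the two instability results}\label{app:examples}

In the Gaussian example, a light atom borders a different neighbor before and after regularization. We move it in a direction that leaves the unregularized boundaries in place but rotates the regularized one.

\begin{proof}[Proof of Theorem~\ref{thm:pair}]
The Brascamp--Lieb inequality gives $H_{\max}(\psi_\eps^\nu)\le1$. The upper bound then follows from \eqref{eq:dnp} and $W_2(\mu,\nu)\le\|T_0^\mu-T_0^\nu\|_{L^2(\rho)}$.

Two Dirac masses give the ratio $1$, so for the lower bound it is enough to consider small $\eps$. By dilation we may use targets in $B(0;6)$. We may also assume $d=2$, since further coordinates integrate out. Put $n=1/\eps$. All asymptotics below are as $n\to\infty$.

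\emph{The targets.} Let $\zeta=(\frac45,\frac35)$, and let $\mu_t$ be the target with Brenier potential
\[
(x_1-3n)_++(5+t)(\ip\zeta x-5n)_+\,.
\]
The atoms of $\mu_0$ are $y_0=(0,0)$, $y_1=(1,0)$, $y_2=(5,3)$, and $y_3=(4,3)$. As $t$ varies, the masses $m_j$ stay fixed and the atoms move with velocities $v_0=v_1=0$ and $v_2=v_3=\zeta$. With $m=m_2+m_3$, we have
\[
\|T_0^{\mu_t}-T_0^{\mu_0}\|_{L^2(\rho)}=|t|\sqrt m\,.
\]
By Proposition~\ref{prop:step1}, it suffices to show that $\|\nabla f\|_{L^2(\rho)}\gtrsim n\sqrt m$.

The closed cell of $y_3$ is nearest to the origin at its vertex $(3n,13n/3)$, whose squared norm exceeds $27n^2$. Gaussian tail bounds therefore give
\[
m_1\le e^{-9n^2/2}\,,\qquad m=e^{-25n^2/2+O(n)}\,,\qquad m_3\le e^{-27n^2/2}\,.
\]
In particular $m_2\ge m/2$ for large $n$.

\emph{The kernel of $\mu_0$.} Each $\log p_j$ is $6n$-Lipschitz. Integrating $p_j$ over the unit ball around $x$, we obtain
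\begin{equation}\label{eq:pointwise}
p_j(x)\le m_j\,e^{\|x\|^2/2+O(n)}\qquad(\|x\|\le6n)\,.
\end{equation}
On the circle $\|x\|=n$, this gives $p_1\le e^{-4n^2+O(n)}$ and $p_2,p_3=o(1)$, hence $p_0>\frac12$. The function $\log(p_1/p_0)$ is affine with slope $ny_1$. Evaluating it at $(n,0)$ shows that, for all $x$,
\begin{equation}\label{eq:p1}
p_1(x)\le p_1(x)/p_0(x)\le e^{nx_1-5n^2+O(n)}\,.
\end{equation}
Let $\theta=y_2/\sqrt{34}$, and define $b$ by $p_2/p_0=e^{n\sqrt{34}(\ip\theta x-bn)}$. Evaluating at $n\theta$ shows that $b>1$. For $1\le c\le\min\{b,5.5\}$, since $5.5<\sqrt{34}$,
\begin{equation}\label{eq:m2}
m_2\le\int_\R\min\bigl\{1,e^{n\sqrt{34}(s-cn)}\bigr\}\frac{e^{-s^2/2}}{\sqrt{2\pi}}\dd s\lesssim n^{-1}e^{-c^2n^2/2}\,.
\end{equation}
Comparing with the size of $m_2$, we conclude that $b\le5.1$ for large $n$.

Let $\theta^\perp$ be a unit vector orthogonal to $\theta$, and consider the rectangle
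\[
K=\{x:0\le\ip\theta x-bn\le1/n,\ |\ip{\theta^\perp}x|\le1\}\,.
\]
By \eqref{eq:m2} with $c=b$, we have $\rho(K)\asymp n^{-1}e^{-b^2n^2/2}\gtrsim m$. On $K$ we have $x_1\le4.4n+O(1)$ and $\|x\|\le5.1n+O(1)$. So \eqref{eq:p1} and \eqref{eq:pointwise} give $p_1+p_3=o(1)$ uniformly on $K$. Since $1\le p_2/p_0\le e^6$ there, both $p_0$ and $p_2$ are bounded below on $K$.

\emph{The derivative.} Let $\mathcal E=p_1|r_1|+p_3|r_3|$. The Cauchy--Schwarz inequality gives $\mathcal E^2\le(p_1+p_3)\sum_jp_jr_j^2$. Also $\E r_J(X)^2\le m$, by \eqref{eq:pyth} and Proposition~\ref{prop:step2}(a). Hence $\int_K\mathcal E^2\dd\rho=o(m)$.

We have $\sum_jp_jr_j=0$, and $r_2-r_0=\ip\zeta x-g$ for a constant $g$. Therefore, on $K$,
\[
\sum_jp_jr_jy_j=\frac{p_0p_2}{p_0+p_2}(\ip\zeta x-g)\,y_2+O(\mathcal E)\,.
\]
Since $\ip\zeta{\theta^\perp}\ne0$, integrating first in the direction $\theta^\perp$ gives $\int_K(\ip\zeta x-g)^2\dd\rho\gtrsim\rho(K)\gtrsim m$, whatever the value of $g$. Thus $\|\sum_jp_jr_jy_j\|_{L^2(\rho)}\gtrsim\sqrt m$. The remaining term $\sum_jp_jv_j$ in \eqref{eq:dT} has norm at most $\sqrt m$, so $\|\nabla f\|_{L^2(\rho)}\gtrsim n\sqrt m$.
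\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exp}]
For large $s$, take the kernel $p_1(x)=1/(1+e^{s-x})$, $p_0=1-p_1$. Its target has atoms at $0$ and $\eps$. Move the second atom with unit speed, so that $W_2^2(\mu_0,\mu_t)=m_1t^2$ for small $t$. Since $p_1e^{-x}=e^{-s}p_0$,
\[
m_1=e^{-s}\int_0^\infty p_0\dd x\le(s+1)e^{-s}\,.
\]
Write the balanced family as $\ell_0=0$ and $\ell_1=x-g$. Balance means that $\int p_0p_1(x-g)\dd\rho=0$, so
\[
g=\frac{\int_0^\infty xp_0^2\dd x}{\int_0^\infty p_0^2\dd x}=\frac s2+O(1)\,.
\]
We have $f=p_1(x-g)$ and $f'=p_1+p_0p_1(x-g)$. Both are $\gtrsim s$ on $[s,s+1]$, while $|\int f\dd\rho|\lesssim s^2e^{-s}$. Therefore $\Var_\rho f$ and $\|f'\|_{L^2(\rho)}^2$ are both $\gtrsim s^2e^{-s}\gtrsim s\,m_1$. By \eqref{eq:dT}, the limits of the two ratios as $t\to0$ are $\gtrsim s$. Let $s\to\infty$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Brascamp and Lieb(1976)]{BL}
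H.~J. Brascamp and E.~H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.}, 22:366--389, 1976.

\bibitem[Brenier(1991)]{Bre91}
Y.~Brenier. Polar factorization and monotone rearrangement of vector-valued functions. \emph{Comm. Pure Appl. Math.}, 44:375--417, 1991.

\bibitem[Carlier et~al.(2024)]{CCL}
G.~Carlier, L.~Chizat, and M.~Laborde. Displacement smoothness of entropic optimal transport. \emph{ESAIM Control Optim. Calc. Var.}, 30, 2024.

\bibitem[Chewi and Pooladian(2023)]{CP}
S.~Chewi and A.-A. Pooladian. An entropic generalization of Caffarelli's contraction theorem via covariance inequalities. \emph{C. R. Math.}, 361:1471--1482, 2023.

\bibitem[Chiarini et~al.(2024)]{CCGT}
A.~Chiarini, G.~Conforti, G.~Greco, and L.~Tamanini. A semiconcavity approach to stability of entropic plans and exponential convergence of Sinkhorn's algorithm. arXiv:2412.09235, 2024.

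\bibitem[Delalande(2022)]{Del}
A.~Delalande. Nearly tight convergence bounds for semi-discrete entropic optimal transport. In \emph{AISTATS}, 2022.

\bibitem[Delalande and M\'erigot(2023)]{DM}
A.~Delalande and Q.~M\'erigot. Quantitative stability of optimal transport maps under variations of the target measure. \emph{Duke Math. J.}, 172:3321--3357, 2023.

\bibitem[Divol et~al.(2024)]{DNP}
V.~Divol, J.~Niles-Weed, and A.-A. Pooladian. Tight stability bounds for entropic Brenier maps. arXiv:2404.02855, 2024.

\bibitem[Fathi et~al.(2020)]{FGP}
M.~Fathi, N.~Gozlan, and M.~Prod'homme. A proof of the Caffarelli contraction theorem via entropic regularization. \emph{Calc. Var. Partial Differential Equations}, 59, 2020.

\bibitem[Hyers and Ulam(1952)]{HU}
D.~H. Hyers and S.~M. Ulam. Approximately convex functions. \emph{Proc. Amer. Math. Soc.}, 3:821--828, 1952.

\bibitem[Kato and Wang(2026)]{KW}
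K.~Kato and B.~Wang. Stability of entropic maps with statistical applications. arXiv:2612.46993, 2026.

\bibitem[Kitagawa et~al.(2025)]{KLM}
J.~Kitagawa, C.~Letrouit, and Q.~M\'erigot. Stability of optimal transport maps on Riemannian manifolds. arXiv:2504.05412, 2025.

\bibitem[Letrouit and Manole(2026)]{LM}
C.~Letrouit and T.~Manole. Sharp stability of Brenier potentials and its link to Poincar\'e inequalities. arXiv:2610.37659, 2026.

\bibitem[Nutz(2021)]{Nutz}
M.~Nutz. \emph{Introduction to Entropic Optimal Transport}. Lecture notes, Columbia University, 2021.

\bibitem[Nutz and Wiesel(2022)]{NW}
M.~Nutz and J.~Wiesel. Entropic optimal transport: convergence of potentials. \emph{Probab. Theory Related Fields}, 184:401--424, 2022.

\bibitem[OpenAI(2026)]{OAI}
OpenAI. Sharp one-third stability of Brenier maps. Preprint, \texttt{github.com/openai/math}, 2026.

\bibitem[Ruan(2026)]{Ruan}
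Y.~Ruan. Sharp potential and Brenier map $W_2$-stability for log-concave sources. arXiv:2610.39272, 2026.

\bibitem[Wang and Wang(2026)]{WW}
S.~Wang and X.~Wang. One-third H\"older stability of optimal transport maps from log-concave sources. arXiv:2611.05534, 2026.

\end{thebibliography}

\end{document}
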